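# Modular Polynomials with Few Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer networks have been observed to grok tasks of the form $h(g_1(n_1)+g_2(n_2)) \bmod p$, and any modular polynomial can be computed by adding the outputs of such "experts". The known construction uses one expert per monomial, followed by an adder whose width grows exponentially with the number of experts. We determine how far the number of experts can be reduced, and we remove the exponential width. (i) For polynomials of degree less than $d\le p$ in each of two variables, the worst-case number of experts is $\lceil d^2/p\rceil\,p^{o(1)}$. We prove both the upper and the lower bound. (ii) If $p$ is large enough in terms of $d$, then $O(\log^2 d)$ experts suffice, although decompositions that hold as polynomial identities need $\Theta(d)$ in the worst case. (iii) On one-hot inputs, a two-layer network with activation $x^S$ and width at most $pS^4$ adds $S$ residues exactly. These results concern the existence of weights, and make no claim about training.

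## 1 Introduction

Modular arithmetic is the standard testbed for *grokking*, in which a network generalizes long after it has fitted its training data (Power et al., 2022). One attraction of these tasks is that generalizing weights can be written down. Gromov (2023) did this for addition, and Doshi et al. (2024) for multiplication and for addition with many terms. The latter authors hypothesized that tasks of the form $h(g_1(n_1)+g_2(n_2))$ are learnable, and found experimentally that small departures from this form are not. Kam et al. (2026) classify the representable tasks in a related holomorphic model.

To reach arbitrary polynomials, Doshi et al. assign an expert network to each monomial and sum the results with an adder network. A polynomial of degree less than $d$ in each variable then takes up to $d^2$ experts. Collecting equal powers of $n_1$ lowers this to $d$, and we know of no better published bound. The adder has its own cost. The solutions of Doshi et al., Li et al. (2024) and Marchetti et al. (2026) all have width exponential in the number of summands.

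Here we show that the optimal worst-case number of experts is $\lceil d^2/p\rceil\,p^{o(1)}$, uniformly for $2\le d\le p$. In particular, a polynomial with $d=\lfloor\sqrt p\rfloor$ can have about $p$ monomials, yet it is always a sum of $p^{o(1)}$ experts. As in the superposition theorem of Kolmogorov (1957), our inner functions $g_1,g_2$ do not depend on the target. Unlike in that theorem, a bounded number of terms is provably insufficient at this degree. We also construct an exact adder of polynomial width. Together, these let the architecture of Doshi et al. compute every polynomial with $d\le\sqrt p$ using $p^{1+o(1)}$ hidden neurons.

The closest earlier technique is the polynomial evaluation method of Kedlaya and Umans (2011). From it we take the idea of trading degree for variables, lifting to the integers, and passing to a small alphabet. Their method ends with Chinese remaindering, which is not a sum modulo $p$ and so does not fit the adder. Bhargava et al. (2022) obtain a linear reconstruction in small characteristic. We obtain the reconstruction we need by iterating the digit interpolation of Toom (1963). Our lower bounds use counting and cell sampling (Panigrahy et al., 2010; Larsen, 2012). The adder rests on Newton's identities and interpolation, which are familiar tools for symmetric polynomials in circuit complexity (see Shpilka and Wigderson, 2001).

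Throughout, $p\ge5$ is prime, $\mathbb F_p$ is the field of residues modulo $p$, and logarithms are to base 2.

## 2 Modular Addition at Polynomial Width

Fix $S\ge2$ and arbitrary maps $h_1,\dots,h_S:\mathbb F_p\to\mathbb F_p$. The task is to compute
$$\sigma=h_1(n_1)+\dots+h_S(n_S)\bmod p .$$
The choice $h_s(n)=c_sn$ gives the task of Doshi et al. We use their network,
$$\boldsymbol W\,\phi\big(\boldsymbol U^{(1)}\boldsymbol e_{n_1}+\dots+\boldsymbol U^{(S)}\boldsymbol e_{n_S}\big),\qquad \phi(x)=x^S, \tag{1}$$
where $\boldsymbol e_n\in\mathbb R^p$ is the one-hot vector of $n$, $\boldsymbol U^{(s)}\in\mathbb R^{N\times p}$ and $\boldsymbol W\in\mathbb R^{p\times N}$. Each of the $N$ hidden neurons computes $(u_1(n_1)+\dots+u_S(n_S))^S$, and the real functions $u_s$ can be chosen freely.

### 2.1 Analytical solution

**Theorem 2.1.** *For every $S\ge2$ and all $h_1,\dots,h_S$:*

*(a) Some network (1) of width $N\le pS^4$ outputs exactly $\boldsymbol e_\sigma$ on every input.*

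*(b) Some network (1) of width $N\le 2S^4$ has its unique largest logit at $\sigma$ on every input.*

Each Fourier mode of the target is a product $z_1\cdots z_S$, with $z_s=e^{2\pi i k h_s(n_s)/p}$. Define the truncated logarithm and exponential
$$\Lambda(t)=\sum_{s=1}^S\sum_{j=1}^S\frac{(-1)^{j-1}}{j}\,t^jz_s^j,\qquad E(u)=\sum_{j=0}^S\frac{u^j}{j!}.$$
Writing $[t^S]$ for the coefficient of $t^S$, we have
$$z_1\cdots z_S=[t^S]\,E(\Lambda(t)). \tag{2}$$
For fixed $t$, the real and imaginary parts of $\Lambda(t)$ are valid pre-activations, and $E$ has the same degree as $\phi$. The coefficient can be extracted from $S^2+1$ values of $t$. Appendix A.1 gives the details.

### 2.2 Comparison with earlier solutions

In the earlier constructions each neuron carries a single frequency. In ours it carries up to $S$ harmonics of that frequency, which cancel the unwanted cross terms.

Marchetti et al. (2026) give an exact solution of width $(S+1)2^{S-1}\lfloor p/2\rfloor$. They allow general input encodings, and state that the exponential factor is optimal in general. Theorem 2.1 is specific to the uncentered one-hot encoding in (1), which makes every harmonic and the constant function available to a neuron.

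## 3 Modular Multiplication over a Small Alphabet

An expert passes its two inputs through a single residue, so it can read only $\log p$ bits about them. To put many monomials into one expert, we first express products of residues through products of small integers.

**Definition 3.1.** A *$(\delta,L,t)$-splitting* is a list of at most $t$ pairs $(\lambda_j,\tau_j)$, with $\lambda_j\in\mathbb F_p$ and $\tau_j:\mathbb F_p\to\mathbb Z\cap[0,L]$, such that
$$x_1x_2\cdots x_\delta=\sum_j\lambda_j\,\tau_j(x_1)\tau_j(x_2)\cdots\tau_j(x_\delta)\pmod p \tag{3}$$
for all $x_1,\dots,x_\delta\in\mathbb F_p$.

Taking least nonnegative representatives gives a $(\delta,p,1)$-splitting.

### 3.1 Digit maps over finite fields

An integer with $k$ digits in base $B$ is the value at $B$ of a polynomial with small coefficients. A product of $\delta$ such polynomials is determined by its values at $(k-1)\delta+1$ nodes. We choose the nodes to be fractions whose numerators and denominators have size about $\sqrt{k\delta}$.

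**Lemma 3.2.** *Let $\delta\ge1$ and $k\ge2$ be integers with $9k\delta\le p$, and let $L\ge1$. If a $(\delta,L,t)$-splitting exists, then so does a $(\delta,L',k\delta t)$-splitting with*
$$L'=k\,L^{1/k}\,\big(9(k-1)\delta\big)^{(k-1)/2}.$$

### 3.2 Analytical solution

For $k=2$ the lemma gives $L'=\sqrt{36\delta L}$, whose fixed point is linear in $\delta$. Integer nodes would give a fixed point of order $\delta^2$, which is too large to match the lower bound in Section 4.

**Proposition 3.3.** *Let $\delta\ge1$ be an integer with $9\delta\log p\le p$, and put $w=\log(72\delta\log p)$. There is a $(\delta,72\delta,t)$-splitting with*
$$t\le(2w\delta)^{5\log w}\,\log p .$$

Both statements are proved in Appendix A.2.

## 4 Modular Polynomials of Any Degree

An *expert* is a function
$$(n_1,n_2)\mapsto h\big(g_1(n_1)\ast g_2(n_2)\big),$$
where $g_1,g_2,h:\mathbb F_p\to\mathbb F_p$ are arbitrary and $\ast$ is addition or multiplication in $\mathbb F_p$. This is the class that Doshi et al. hypothesize to be learnable. It contains every monomial.

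For $2\le d\le p$, let $\mathcal P_d$ be the set of polynomials over $\mathbb F_p$ of degree less than $d$ in each of $n_1,n_2$. Its $p^{d^2}$ members define distinct functions on $\mathbb F_p^2$. Let $S(d,p)$ be the least $S$ such that each of these functions is a sum, modulo $p$, of $S$ experts. The zero function is an expert, so shorter sums are included.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all primes $p\ge5$ and all $2\le d\le p$,*
$$\Big\lceil\frac{d^2}{3p+1}\Big\rceil\;\le\;S(d,p)\;\le\;\Big\lceil\frac{d^2}{p}\Big\rceil\,2^{C\sqrt{\log p}\,\log\log p}.$$

Well below degree $\sqrt p$, the upper bound improves further.

**Theorem 4.2.**

*(a) There is an absolute constant $C$ with the following property. If $0<\varepsilon<1/2$, $p$ is large enough in terms of $\varepsilon$, and $2\le d\le p^{1/2-\varepsilon}$, then*
$$S(d,p)\le(\log p)^{(C/\varepsilon)\log\log\log p}.$$

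*(b) If $d\ge2$, $m=\lceil\log d\rceil$ and $p\ge(9m)^{16m^2}$, then $S(d,p)\le8m^2$.*

In all three upper bounds, every expert uses $\ast=+$, and its inner functions $g_1,g_2$ are the same for all $f\in\mathcal P_d$.

### 4.1 Analytical solution

Choose integers $D\ge2$ and $m\ge1$ with $D^m\ge d$, and put $\delta=2m(D-1)$. Writing exponents in base $D$ expresses each monomial of $\mathcal P_d$ as a product of $\delta$ factors taken from $1$, $n_1^{D^i}$ and $n_2^{D^i}$, where $0\le i<m$. Applying the same splitting to every monomial gives
$$f(n_1,n_2)=\sum_jF_j\big(\kappa_j(n_1),\kappa_j(n_2)\big),\qquad \kappa_j(n)=\big(\tau_j(n^{D^i})\big)_{0\le i<m}, \tag{4}$$
for suitable functions $F_j$. If $\kappa_j$ takes at most $\sqrt p$ values, the pair $(\kappa_j(n_1),\kappa_j(n_2))$ fits into one residue, and the $j$-th term is a single expert. Otherwise we cut its table into blocks. Appendix B carries this out.

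The decomposition can be loaded into the architecture of Doshi et al. That architecture runs $S$ two-layer quadratic networks in parallel, applies a softmax of inverse temperature $\beta$ to each output, and feeds the results to (1).

**Corollary 4.3.** *Let $S\ge2$ be an integer at least as large as an applicable upper bound in Theorem 4.1 or 4.2. For every $f\in\mathcal P_d$, this architecture has weights, with at most $16pS+pS^4$ hidden neurons in total, whose output tends to $\boldsymbol e_{f(n_1,n_2)}$ as $\beta\to\infty$. Its accuracy is 100% for all large $\beta$, and only the adder depends on $f$.*

For $d\le\sqrt p$ this is $p^{1+o(1)}$ neurons. The exponent is optimal for approaching one-hot outputs. Indeed, if $f$ is surjective, outputs close enough to the targets span $\mathbb R^p$, so the last hidden layer needs at least $p$ neurons.

### 4.2 Lower bounds

The lower bound in Theorem 4.1 comes from counting. A finer argument shows that the subpolynomial factor in that theorem cannot be replaced by a constant.

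**Theorem 4.4.** *For $2\le d\le p$, the number $S=S(d,p)$ satisfies*
$$(S+2)\log\frac{16Sp}{d^2}>\log\frac p{2d}.$$
*In particular, as $p\to\infty$,*
$$S(\lceil\sqrt p\,\rceil,p)\ge\Big(\frac12-o(1)\Big)\frac{\log p}{\log\log p}.$$

Our inner functions use the digits of integer representatives. No algebraic regrouping of the monomials can achieve the same savings.

**Proposition 4.5.** *Require all $g_1,g_2,h$ to be polynomials, of any degree, and require the sum of experts to equal $f$ as an element of $\mathbb F_p[n_1,n_2]$. Then the worst-case number of experts for $f\in\mathcal P_d$ lies between $d/4$ and $d$.*

The proofs are in Appendix C.

## 5 Discussion

For dense polynomials, the number of monomials greatly overstates the number of experts required. An expert is described by about $3p$ residues. Theorem 4.1 shows that, for $d\ge\sqrt p$, each expert can be made to carry $p^{1-o(1)}$ independent coefficients of the target. The cost of adding the experts' outputs is polynomial in their number.

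The results have three limitations. First, the savings in experts are asymptotic, and give no improvement at moduli as small as $p=97$. Second, we do not control the size of the adder's weights, or show that gradient descent finds any of these solutions. Third, the bounds depend on the degree, so one expert per monomial may still be preferable for a sparse polynomial of very high degree.

The main remaining gap is at fixed degree. There we have the upper bound $O(\log^2d)$, but no growing lower bound for unrestricted experts. We expect the following statement, which we have not proved.

**Hypothesis 5.1.** *The quantity $\limsup_{p\to\infty}S(d,p)$ tends to infinity with $d$.*

## A Analytical solutions

### A.1 Modular addition

**Proof of Theorem 2.1.** As formal power series,
$$\Lambda(t)\equiv\sum_s\ln(1+tz_s)\pmod{t^{S+1}}.$$
Since $\Lambda(0)=0$, it follows that
$$E(\Lambda(t))\equiv\exp\Lambda(t)\equiv\prod_{s=1}^S(1+tz_s)\pmod{t^{S+1}}.$$
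Comparing coefficients of $t^S$ proves (2).

The polynomial $E(\Lambda(t))$ has degree at most $S^2$ in $t$. By Lagrange interpolation there are real numbers $\mu_0,\dots,\mu_{S^2}$, depending only on $S$, such that
$$z_1\cdots z_S=\sum_{t=0}^{S^2}\mu_t\,E(\Lambda(t)). \tag{5}$$

The real polynomials of degree at most $S$ in two variables $X,Y$ form a space of dimension $\binom{S+2}2$. The powers $(aX+bY+c)^S$ with $a,b,c\in\mathbb R$ span this space. Indeed, a linear functional that vanishes on all of them vanishes on each coefficient of their expansion in $a,b,c$, and those coefficients are nonzero multiples of all the monomials. Fix a basis consisting of such powers.

Now fix a frequency $k$ and a node $t$, and put $X=\operatorname{Re}\Lambda(t)$ and $Y=\operatorname{Im}\Lambda(t)$. Each expression $aX+bY+c$ has the form $\sum_su_s(n_s)$, with $c$ absorbed into $u_1$. So each basis element is the output of one neuron. The real and imaginary parts of $E(X+iY)$ are real linear combinations of these outputs. By (5), both $\cos(2\pi k\sigma/p)$ and $\sin(2\pi k\sigma/p)$ are linear combinations of a common set of
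$$(S^2+1)\binom{S+2}2\le2S^4$$
neurons. The inequality holds at $S=2$, and the ratio of the left side to $S^4$ decreases with $S$.

For (b), take $k=1$ and let the $q$-th logit be $\cos(2\pi(\sigma-q)/p)$. This is a linear combination of the cosine and sine above, and it is largest exactly at $q=\sigma$.

For (a), take all $k=1,\dots,(p-1)/2$ together with one constant neuron, and use
$$\mathbf 1[\sigma=q]=\frac1p+\frac2p\sum_{k=1}^{(p-1)/2}\cos\frac{2\pi k(\sigma-q)}p .$$
The width is at most $(p-1)S^4+1\le pS^4$. ∎

### A.2 Modular multiplication

**Proof of Lemma 3.2.** Put $r=(k-1)\delta\ge1$ and $H=\lceil2\sqrt r\,\rceil\le3\sqrt r$.

*Nodes.* The number of coprime pairs in $\{1,\dots,H\}^2$ is at least
$$H^2\Big(1-\sum_{\ell\text{ prime}}\ell^{-2}\Big)\ge\frac{H^2}2\ge r+1 .$$
Choose distinct coprime pairs $(u_0,v_0),\dots,(u_r,v_r)$. For $a\ne b$,
$$0<|u_av_b-u_bv_a|<H^2\le9r<p .$$
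Also $0<v_a<p$. Hence the ratios $u_a/v_a$ are distinct elements of $\mathbb F_p$.

*Digits.* Put $B=\lfloor L^{1/k}\rfloor+1$, so that $B^k>L$. Each integer $X\in[0,L]$ has a base-$B$ expansion $X=\sum_{i<k}X^{(i)}B^i$ with $0\le X^{(i)}\le L^{1/k}$. Define
$$P_X(u,v)=\sum_{i<k}X^{(i)}u^iv^{k-1-i},\qquad \rho_a(X)=P_X(u_a,v_a).$$
Then $P_X(B,1)=X$, and $0\le\rho_a(X)\le kL^{1/k}H^{k-1}\le L'$.

*Interpolation.* Let $G$ be a homogeneous polynomial of degree $r$ in $u,v$ over $\mathbb F_p$. Then $G(u_a,v_a)=v_a^rG(u_a/v_a,1)$. Lagrange interpolation therefore gives $\nu_0,\dots,\nu_r\in\mathbb F_p$, independent of $G$, with
$$G(B,1)=\sum_a\nu_aG(u_a,v_a).$$
Taking $G=P_{X_1}\cdots P_{X_\delta}$ yields
$$X_1\cdots X_\delta=\sum_{a=0}^r\nu_a\,\rho_a(X_1)\cdots\rho_a(X_\delta)\pmod p$$
for all integers $X_1,\dots,X_\delta\in[0,L]$.

Substitute this identity into each term of (3). The pairs $(\lambda_j\nu_a,\ \rho_a\circ\tau_j)$ form the required splitting, and there are at most $(r+1)t\le k\delta t$ of them. ∎

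**Proof of Proposition 3.3.** We start from the $(\delta,p,1)$-splitting and apply Lemma 3.2 in two phases. The parameter $L$ is only an upper bound, so it may be increased at any time. Note that $w\ge6$.

*Phase 1: many digits.* We maintain a splitting with $L=2^{\ell_i}$, starting from $\ell_0=\log p$. While $\ell_i>2w^2$, apply the lemma with $k_i=\lceil\sqrt{\ell_i}\,\rceil$, and set $\ell_{i+1}=w\sqrt{\ell_i}<\ell_i$.

We have $2\le k_i\le\ell_i\le\log p$. Thus the lemma applies, and $\log(9(k_i-1)\delta)\le w-3$. Since $\log k_i\le k_i-1\le\sqrt{\ell_i}$,
$$\log L'\le\log k_i+\frac{\ell_i}{k_i}+\frac{k_i-1}2(w-3)\le\frac{w+1}2\sqrt{\ell_i}\le\ell_{i+1}.$$
So the new splitting satisfies the claimed bound.

The quantity $\log(\ell_i/w^2)$ starts below $w$ and halves at each step. The phase therefore ends after $r_1\le\lceil\log w\rceil$ steps. By induction, $\ell_i\le w^2\ell_0^{2^{-i}}$, and so $k_i\le2w\,\ell_0^{2^{-i-1}}$. The number of terms after this phase is at most
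$$\prod_{i<r_1}k_i\delta\le(2w\delta)^{r_1}\log p .$$

*Phase 2: two digits.* Now $\log L\le2w^2$. Apply the lemma repeatedly with $k=2$, which is allowed because $18\delta\le9\delta\log p\le p$. Each step replaces $L$ by $\sqrt{36\delta L}$, and hence halves $\log(L/(36\delta))$. It multiplies the number of terms by at most $2\delta$. After $r_2=\lceil\log(2w^2)\rceil$ steps we have $L\le72\delta$.

Finally, $r_1+r_2\le3\log w+3\le5\log w$, which gives the stated bound on $t$. ∎

## B Experts for modular polynomials

**Lemma B.1.** *Let $D\ge2$ and $m\ge1$ be integers with $D^m\ge d$, and put $\delta=2m(D-1)$. Suppose that a $(\delta,L,t)$-splitting exists, and put $K=(L+1)^m$. Then*
$$S(d,p)\le t\,\big(1+3K/\sqrt p\,\big)^2 .$$
*If $K\le\sqrt p$, then $S(d,p)\le t$. In both cases the experts use $\ast=+$, and their inner functions do not depend on the target.*

**Proof.** For $0\le a,b<d$, write $a=\sum_{i<m}a_iD^i$ and $b=\sum_{i<m}b_iD^i$ in base $D$. Put
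$$e(a,b)=\delta-\sum_i(a_i+b_i)\ge0 .$$
Apply (3) to the list consisting of $a_i$ copies of $n_1^{D^i}$ and $b_i$ copies of $n_2^{D^i}$ for each $i$, together with $e(a,b)$ copies of $1$. With the convention $0^0=1$, this gives
$$n_1^an_2^b=\sum_j\lambda_j\,\tau_j(1)^{e(a,b)}\prod_{i<m}\tau_j(n_1^{D^i})^{a_i}\,\tau_j(n_2^{D^i})^{b_i}.$$
For $f=\sum c_{ab}n_1^an_2^b$, equation (4) therefore holds with
$$F_j(X,Y)=\lambda_j\sum_{a,b<d}c_{ab}\,\tau_j(1)^{e(a,b)}\prod_{i<m}X_i^{a_i}Y_i^{b_i}.$$
Each $\kappa_j$ takes at most $K$ values and is independent of $f$. Fix $j$ and put $q=\lfloor\sqrt p\rfloor\ge2$.

Suppose first that $K\le\sqrt p$. Give the values of $\kappa_j$ distinct labels in $\{0,\dots,q-1\}$. Let $g_1(n)$ be the label of $\kappa_j(n)$, and let $g_2=qg_1$. The integer $g_1(n_1)+g_2(n_2)$ is less than $q^2\le p$, so its residue determines both labels. Hence the $j$-th term of (4) equals $h(g_1(n_1)+g_2(n_2))$ for a suitable $h$.

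In general, divide the image of $\kappa_j$ into blocks of size at most $q-1$. Since $q-1\ge(q+1)/3>\sqrt p/3$, at most $1+3K/\sqrt p$ blocks are needed. For a block $I$, let $\iota_I$ label its elements injectively in $\{1,\dots,q-1\}$ and vanish outside $I$. For each ordered pair of blocks $(I,J)$, set
$$g_1=\iota_I\circ\kappa_j,\qquad g_2=q\,(\iota_J\circ\kappa_j).$$
Again the residue $g_1(n_1)+g_2(n_2)$ determines both labels. Let $h$ return $0$ if either label is zero, and the corresponding value of $F_j$ otherwise. On each input, exactly one pair $(I,J)$ has two nonzero labels. These experts therefore sum to the $j$-th term of (4). ∎

When the splitting comes from Proposition 3.3, we have
$$K=(72\delta+1)^m\le(144mD)^m. \tag{6}$$

**Proof of the upper bound in Theorem 4.1.** Every function on $\mathbb F_p^2$ is a sum of $p^2$ functions supported on single points. Each of these is an expert with $\ast=+$ whose inner functions are indicators. By enlarging $C$, we may therefore assume that $p$ exceeds any given constant.

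Take $m=\lceil\sqrt{\log p}\,\rceil$ and $D=\lceil d^{1/m}\rceil$. Then $2\le D\le2d^{1/m}$, and
$$\delta=2m(D-1)\le2m\,2^{\sqrt{\log p}} .$$
For large $p$, Proposition 3.3 applies with $w=O(\sqrt{\log p})$. It gives
$$\log t=O\big(\sqrt{\log p}\,\log\log p\big).$$
By (6), $K\le(288m)^md$. Lemma B.1 now yields
$$S(d,p)\le16\,t\,(288m)^{2m}\,\lceil d^2/p\rceil .$$
Since $2m\log(288m)=O(\sqrt{\log p}\,\log\log p)$, the bound follows. ∎

**Proof of Theorem 4.2(a).** Take
$$D=\big\lceil(\log p)^{1/\varepsilon}\big\rceil,\qquad m=\Big\lceil\frac{(1/2-\varepsilon)\log p}{\log D}\Big\rceil .$$
Then $d\le D^m\le Dp^{1/2-\varepsilon}$. For large $p$, Proposition 3.3 applies, and $144m\le\log p\le D^\varepsilon$. By (6),
$$K\le D^{(1+\varepsilon)m}\le\big(Dp^{1/2-\varepsilon}\big)^{1+\varepsilon}\le\sqrt p .$$
The last step holds for large $p$ because $(1/2-\varepsilon)(1+\varepsilon)<1/2$ and $D=p^{o(1)}$. Thus $S(d,p)\le t$.

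Both $\log\delta$ and $w$ are $O(\varepsilon^{-1}\log\log p)$. Once $p$ is large in terms of $\varepsilon$, it follows that
$$\log t=O\big(\varepsilon^{-1}\log\log p\cdot\log\log\log p\big)$$
with an absolute implied constant. ∎

**Proof of Theorem 4.2(b).** Take $D=2$, so that $\delta=2m$. Apply Lemma 3.2 once to the $(\delta,p,1)$-splitting, with $k=4m$. This is allowed because $9k\delta=72m^2\le p$. The result has at most $8m^2$ terms, and
$$L'+1\le2L'\le8m\,p^{1/(4m)}(72m^2)^{(4m-1)/2}\le(9m)^{4m}p^{1/(4m)} .$$
Hence $K\le(9m)^{4m^2}p^{1/4}\le\sqrt p$, and Lemma B.1 gives $S(d,p)\le8m^2$. ∎

**Proof of Corollary 4.3.** Write
$$f=\sum_{s=1}^Sh_s(y_s),\qquad y_s=g_{s,1}(n_1)+g_{s,2}(n_2),$$
with inner functions independent of $f$, padding with zero experts if necessary. By Theorem 2.1(a) for two summands, a quadratic network of width at most $16p$ outputs exactly $\boldsymbol e_{y_s}$. The softmax of this vector tends to $\boldsymbol e_{y_s}$ as $\beta\to\infty$.

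By Theorem 2.1(a) for $S$ summands, an adder of width at most $pS^4$ maps $(\boldsymbol e_{y_1},\dots,\boldsymbol e_{y_S})$ to $\boldsymbol e_{f(n_1,n_2)}$. The adder is continuous, so the network output converges to this vector. There are finitely many inputs, so all of them are classified correctly once $\beta$ is large. ∎

## C Lower bounds on the number of experts

**Proof of the lower bound in Theorem 4.1.** An expert is specified by an operation and three functions on $\mathbb F_p$. There are therefore at most $2p^{3p}\le p^{3p+1}$ experts, and at most $p^{(3p+1)S}$ sums of $S$ of them. These sums must include $p^{d^2}$ distinct functions, so $(3p+1)S\ge d^2$. ∎

**Proof of Theorem 4.4.** If $d^2<8S$, then $16Sp/d^2>2p$ and the inequality is immediate. Otherwise put $k=\lfloor d^2/(8S)\rfloor$. Then $k\ge1$ and $k\ge d^2/(16S)$. The counting bound above gives $k\le(3p+1)/8\le p$. Suppose, for a contradiction, that
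$$(k/p)^{S+2}\ge2d/p. \tag{7}$$

Fix $f\in\mathcal P_d$ and a representation
$$f=\sum_{s=1}^Sh_s\big(g_{s,1}(n_1)\ast_sg_{s,2}(n_2)\big).$$
Choose independent, uniformly random $k$-element subsets $A,B,C_1,\dots,C_S$ of $\mathbb F_p$. Call an input *visible* if $n_1\in A$, $n_2\in B$, and $g_{s,1}(n_1)\ast_sg_{s,2}(n_2)\in C_s$ for every $s$. Each input is visible with probability $(k/p)^{S+2}$. By (7), some choice of the subsets makes at least $2dp$ inputs visible.

For such a choice, record the $S$ operations, the $S+2$ subsets, and the restrictions $g_{s,1}|_A$, $g_{s,2}|_B$ and $h_s|_{C_s}$. The number of possible records is at most
$$2^S\,p^{(S+2)k}\,p^{3Sk}\le p^{7Sk}<p^{d^2}.$$
So two distinct members of $\mathcal P_d$ have the same record.

A record determines the visible inputs and the values of $f$ on them. The two polynomials therefore agree on at least $2dp$ points. Their difference is nonzero and has total degree at most $2d-2$, so by the Schwartz–Zippel lemma it has at most $(2d-2)p$ zeros. This is a contradiction.

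Thus (7) fails, and
$$\Big(\frac{d^2}{16Sp}\Big)^{S+2}<\frac{2d}p,$$
which is the claimed inequality. For $d=\lceil\sqrt p\,\rceil$ it implies $(S+2)\log(16S)>\frac12\log p-2$, and the asymptotic bound follows. ∎

**Proof of Proposition 4.5.** The identity $f=\sum_{a<d}n_1^af_a(n_2)$ gives the upper bound.

The lower bound is a coefficient count of the kind that goes back to Hilbert's thirteenth problem (Hilbert, 1902). Work in the ring
$$R=\mathbb F_p[n_1,n_2]/(n_1^d,n_2^d),$$
whose $p^{d^2}$ elements are represented by $\mathcal P_d$. For a polynomial expert, put $c=g_1(0)\ast g_2(0)$ and expand $h(T)=\sum_i\eta_i(T-c)^i$. The polynomial $g_1(n_1)\ast g_2(n_2)-c$ has no constant term, so its $(2d-1)$-th power vanishes in $R$.

The image of the expert in $R$ is therefore determined by the operation $\ast$, the first $d$ coefficients of each of $g_1$ and $g_2$, and $\eta_0,\dots,\eta_{2d-2}$. There are at most $2p^{4d-1}\le p^{4d}$ such images. If sums of $S$ of them cover $R$, then $4dS\ge d^2$, so $S\ge d/4$. ∎
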